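\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Un}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Improve}{\mathsf{Improve}}
\newcommand{\PolIt}{\mathsf{PI}}
\newcommand{\ASP}{\mathsf{AlmostSureParity}}
\newcommand{\Prob}{\mathrm{Pr}}

\title{A Short Proof of Policy Iteration for\\ Linearly Defined $\omega$-Regular Robust MDPs}
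\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Robust Markov Decision Process (RMDP), an adversary selects every transition distribution from an uncertainty set. For finite $(s,a)$-rectangular RMDPs with linearly defined uncertainty sets and parity objectives, Asadi et al.\ (2026) proved that a policy iteration with quantitative and almost-sure improvement steps finds the exact values and an optimal positional policy. It needs at most $|\Ac|^{|\St|}$ iterations and polynomial space. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The proof uses one notion throughout: a \emph{certificate} is a vector that does not decrease in expectation and vanishes on odd end-components. First, linear-programming duality turns certificates into a polynomial-time algorithm for robust Markov chains, with no end-component decomposition. Second, averaging one fixed-point equation gives matching certificates for the two players, so positional determinacy is proved rather than imported from stochastic games. Finally, both improvement steps just add a small constant to a certificate on the switched states, and a maximum principle shows that one of them applies to every suboptimal policy.
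\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Robust MDPs.}
A Markov decision process assigns one transition distribution to each state-action pair. A Robust Markov Decision Process (RMDP) assigns a set of them, and judges the agent by the worst choices an environment can make from these sets~\citep{iyengar,nilim}. We study finite $(s,a)$-rectangular RMDPs, in which the environment chooses afresh after seeing each action. The uncertainty sets are \emph{linearly defined}, that is, they are projections of rational polyhedra. Examples are $L_1$ and $L_\infty$ balls. Such a set can have exponentially many vertices, so an algorithm with polynomial space cannot store them.

\paragraph{Parity and $\omega$-Regular Objectives.}
A parity objective colors the states with integers and asks that the largest color seen infinitely often be even. Any $\omega$-regular requirement takes this form after a product with a deterministic automaton~\citep{baierkatoen}.

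\paragraph{Quantitative Analysis.}
The quantitative problem is to compute the best satisfaction probability that the agent can guarantee. \citet{source} solved it for linearly defined RMDPs. Their main theorem says that a policy iteration with two kinds of improvement returns the values and an optimal positional policy, within $|\Ac|^{|\St|}$ iterations and in polynomial space. Their proof starts from the positional determinacy of stochastic parity games. It then develops separate arguments for policy evaluation, for each kind of improvement, and for the optimality of the last policy.

\paragraph{Contributions.}
We reprove this theorem (Theorem~\ref{thm:main}) and the results it rests on. The starting point is that the value of a positional policy is the greatest \emph{certificate} for that policy (Lemma~\ref{lem:cert}). We use this in three ways.
\begin{enumerate}
\item \emph{Evaluation.} Maximizing over certificates is a linear program, and its dual has a compact form. This solves linearly defined robust Markov chains with $O(|\St|)$ linear programs (Theorem~\ref{thm:rmc}).
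\item \emph{Determinacy.} We average a discounted fixed-point equation over an end-component and let the discount vanish. The limit gives matching certificates for the two players (Proposition~\ref{prop:det}). No discounted play has to be analyzed.
\item \emph{Improvement.} If a step of either kind switches the policy on a set $X$, then the old value plus $\eps\one_X$ is a certificate for the new policy (Lemma~\ref{lem:improve}). If the policy is suboptimal, the states where it loses the most yield such a step (Lemma~\ref{lem:stop}).
\end{enumerate}
We use no theorem about games or parity MDPs, and we do not rely on any earlier qualitative algorithm. The outside tools are textbook probability, Banach's fixed-point theorem, and linear programming. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.46\textwidth}p{0.32\textwidth}@{}}
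\toprule
Step & \citet{source} & This paper\\
\midrule
Evaluation & Qualitative preprocessing, recursive maximal end-component decomposition, occupation measures & One feasibility test per odd state, then duality\\[2pt]
Determinacy & Cited for stochastic parity games and transferred by a reduction & Proved by averaging one equation\\[2pt]
Improvement & Two martingale arguments, one with a stopping time & One perturbation, $u+\eps\one_X$\\[2pt]
Optimality & Spoiling policies on the value classes, lifted and combined & One chain of inequalities\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\paragraph{Related Work.}
The algorithm and the theorems are due to \citet{source}; our contribution is the proof. For finite stochastic parity games, strategy improvement goes back to \citet{ch06}, and \citet{hahn} use essentially the same two steps as here. The proof of Hahn et al.\ takes positional determinacy as known and passes through an approximating reachability game. Our determinacy argument combines two existing ideas: the color-dependent discounting of \citet{dahm} and \citet{gz}, and the averaging of a discounted equation against an invariant measure, as in \citet{dfiz}. Appendix~\ref{app:related} gives further comparisons and credits.

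\section{Preliminaries and Model Description}\label{sec:prelim}

\paragraph{Notation.}
We write $\Delta(\St)$ for the distributions on $\St$, $\supp(p)$ for the support of $p$, $\one_X$ for the indicator vector of $X$, and $\one$ for the all-ones vector. Vectors are compared coordinatewise.

\paragraph{RMDPs and RMCs.}
An RMDP $\M=(\St,\Ac,\Un)$ has finite sets of states and actions and a nonempty set $\Un(s,a)\subseteq\Delta(\St)$ for each pair $(s,a)$. At state $s$ the agent picks an action $a$, the environment then picks $p\in\Un(s,a)$, and the next state is drawn from $p$. If there is only one action, we speak of a robust Markov chain (RMC) and write $\Un(s)$.

\paragraph{Policies.}
An agent policy $\sigma$ and an environment policy $\tau$ may depend on the whole history of states and actions, and the agent may randomize. Together with an initial state $s$ they define a probability measure $\Prob^{\sigma,\tau}_s$ on plays. \emph{Positional} policies are maps $s\mapsto\sigma(s)\in\Ac$ and $(s,a)\mapsto\tau(s,a)\in\Un(s,a)$.

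\paragraph{Objectives and Values.}
Fix a coloring $C\colon\St\to\{0,\dots,d\}$. The parity objective $\varphi$ is the event that the largest color seen infinitely often is even. We put
\[
\val^\sigma_s=\inf_\tau\Prob^{\sigma,\tau}_s[\varphi],
\qquad
\val^{\M}_s=\sup_\sigma\val^\sigma_s,
\]
where $\sigma$ and $\tau$ range over all policies. A policy $\sigma$ is \emph{optimal} if $\val^\sigma=\val^{\M}$.

\paragraph{Model Assumption.}
Each uncertainty set is given by a rational matrix $A$ and a rational vector $b$ as
\[
\Un(s,a)=\Big\{p\in\Delta(\St)\;\Big|\;\exists y\colon A\begin{bmatrix}p\\y\end{bmatrix}\le b\Big\}.
\]
It is therefore a polytope. From linear programming we use strong duality, solvability in polynomial time, and the fact that a feasible rational system has a solution of polynomial bit-size~\citep{schrijver}.

\paragraph{Moves and End-Components.}
A \emph{move} is a triple $m=(s,a,p)$ where $p$ is a vertex of $\Un(s,a)$. There are finitely many moves, and they appear only in the analysis. The \emph{drift} of a vector $x\in\mathbb{R}^{\St}$ along $m$ is
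\[
D_m(x)=p\cdot x-x_s .
\]
Each choice of the environment is a convex combination of vertices. We may thus imagine that it first draws a vertex at random, so that every step of a play uses a move. This leaves $\Prob^{\sigma,\tau}_s$ unchanged.

For a set $E$ of moves, let $\St(E)$ be the set of states at which they start. Draw an edge from $s$ to $t$ whenever some $(s,a,p)\in E$ has $p_t>0$. A nonempty $E$ is an \emph{end-component} (EC) if these edges stay in $\St(E)$ and make it strongly connected. An EC is \emph{odd} or \emph{even} according to the largest color in $\St(E)$. The following facts are standard~\citep{dealfaro}; Appendix~\ref{app:rmc} recalls their proofs.

\begin{lemma}\label{lem:ec}\leavevmode
\begin{enumerate}
\item[\textup{(E1)}] Under any policies, the moves used infinitely often almost surely form an EC.
\item[\textup{(E2)}] Choosing uniformly at each state among the moves of an EC $E$ gives an irreducible Markov chain on $\St(E)$. There are weights $\mu_m>0$ with $\sum_{m\in E}\mu_mD_m(x)=0$ for all $x$.
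\item[\textup{(E3)}] If $D_m(x)\ge0$ for all moves $m$ of an EC $E$, then $x$ is constant on $\St(E)$.
\end{enumerate}
\end{lemma}

\paragraph{Problem Statement.}
We consider the following task.
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
The input is a linearly defined RMDP $\M$ with a coloring $C$. The output is the exact vector $\val^{\M}$ and an optimal positional agent policy.
\end{minipage}}
\end{center}
Section~\ref{sec:rmc} evaluates a fixed policy, and Section~\ref{sec:rmdp} optimizes over policies.

\section{Quantitative RMC Analysis via Certificates}\label{sec:rmc}

A positional agent policy turns $\M$ into an RMC. We first characterize its value and then compute it. The proofs are in Appendix~\ref{app:rmc}.

\subsection{Certificates}

For a positional $\sigma$, the \emph{$\sigma$-moves} are the moves $(s,\sigma(s),p)$. For a positional $\tau$ that selects only vertices, the \emph{$\tau$-moves} are the moves $(s,a,\tau(s,a))$.

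\begin{definition}
A vector $x\in[0,1]^{\St}$ is a \emph{$\sigma$-certificate} if
\begin{enumerate}
\item $D_m(x)\ge0$ for every $\sigma$-move $m$, and
\item $x$ vanishes on $\St(E)$ for every odd EC $E$ of $\sigma$-moves.
\end{enumerate}
A \emph{$\tau$-certificate} is defined in the same way, with $\tau$-moves and even ECs.
\end{definition}

By convexity, the first condition says that $x_s\le p\cdot x$ for all $p\in\Un(s,\sigma(s))$. So a certificate does not decrease in expectation, and it is eventually zero on almost every lost play. This makes it a lower bound on the probability of winning.

\begin{lemma}\label{lem:cert}
For every positional agent policy $\sigma$, the vector $\val^\sigma$ is the greatest $\sigma$-certificate. Likewise, if $x$ is a $\tau$-certificate, then $\Prob^{\sigma',\tau}_s[\neg\varphi]\ge x_s$ for every agent policy $\sigma'$ and every state $s$.
\end{lemma}

\subsection{Parity}

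Consider an RMC. The ways of sending a mass $h$ out of a state $s$ form the cone
\[
K_s=\{(h,hp)\mid h\ge0,\ p\in\Un(s)\}.
\]
As in \citet{source}, this cone has a short linear description. We have $(h,f)\in K_s$ if and only if $f\ge0$, $\one\cdot f=h$, and $A\left[\begin{smallmatrix}f\\y\end{smallmatrix}\right]\le hb$ for some $y$. For $h>0$ this follows by dividing by $h$, and for $h=0$ both sides say that $f=0$.

For each state $t$ of odd color, we ask for a stationary flow through $t$ that avoids all larger colors. The unknowns are a vector $h=(h_s)_{s\in\St}$ and one vector $f_s\in\mathbb{R}^{\St}$ per state:
\begin{equation}\label{eq:circ}
(h_s,f_s)\in K_s\ \ (s\in\St),\qquad h=\sum_sf_s,\qquad h_t=1,\qquad h_s=0\ \text{ if }C(s)>C(t).
\end{equation}
A solution defines a Markov chain with rows $f_s/h_s$, in which $t$ lies in a recurrent class $R_t$. Take one solution for each feasible $t$, and let $Z$ be the union of the classes $R_t$.

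Now place one unit of mass on every state. The environment moves the mass around and finally removes it. Removal is free inside $Z$ and costs one per unit elsewhere:
\begin{equation}\label{eq:flow}
\min\ \one_{\St\setminus Z}\cdot z
\qquad\text{s.t.}\qquad
z\ge0,\qquad (h_s,f_s)\in K_s\ \ (s\in\St),\qquad h+z=\one+\sum_sf_s .
\end{equation}
This program is dual to the search for the greatest certificate, which leads to the following result.

\begin{theorem}\label{thm:rmc}
For a linearly defined RMC with a parity objective, the value vector and one positional environment policy attaining it at all states can be computed in polynomial time, using $O(|\St|)$ linear programs.
\end{theorem}

\section{Quantitative Analysis of Parity RMDPs}\label{sec:rmdp}

We now fix a linearly defined RMDP $\M$ and a coloring $C$. The proofs for this section are in Appendices~\ref{app:det} and~\ref{app:pi}.

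\paragraph{Positional Determinacy.}
Let $g_s=1$ if $C(s)$ is even, and $g_s=0$ otherwise. For $\eps\in(0,1)$ consider the equation
\begin{equation}\label{eq:disc}
\max_{a\in\Ac}\ \min_{p\in\Un(s,a)}p\cdot x\;-\;x_s\;=\;\eps^{\,d+1-C(s)}\,(x_s-g_s)\qquad(s\in\St).
\end{equation}
On an EC the drifts average to zero, and as $\eps\to0$ the right-hand side is dominated by the largest color. As a result, a limit $w$ of solutions is a certificate for the agent, and $\one-w$ is one for the environment.

\begin{proposition}\label{prop:det}
There are positional policies $\sigma^*$ and $\tau^*$, with $\tau^*$ selecting only vertices, such that for all states $s$,
\[
\inf_\tau\Prob^{\sigma^*,\tau}_s[\varphi]=\val^{\M}_s=\sup_\sigma\Prob^{\sigma,\tau^*}_s[\varphi].
\]
\end{proposition}

The main theorem does not need the next consequence, which we include for completeness.

\begin{corollary}\label{cor:np}
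For linearly defined RMDPs, deciding whether $\val^{\M}_s$ is at least a given rational is in $\mathit{NP}\cap\mathit{coNP}$, and is at least as hard as the same question for turn-based stochastic parity games. An optimal positional environment policy can be found in polynomial space.
\end{corollary}

\paragraph{Policy Iteration.}
The algorithm $\PolIt$ of \citet{source} starts with any positional agent policy. It applies $\Improve$ (Algorithm~\ref{alg:improve}) until a call returns its own input $\sigma$, and then outputs $\sigma$ and $\val^\sigma$.

\paragraph{Value Classes, Tight Actions, Tight Faces.}
Let $u=\val^\sigma$ and $\nu(s,a)=\min_{p\in\Un(s,a)}p\cdot u$. An action $a$ is \emph{tight} at $s$ if $\nu(s,a)=u_s$. Its \emph{tight face} is then $\{p\in\Un(s,a)\mid p\cdot u=u_s\}$.

Each nonempty \emph{value class} $U_r=\{s\mid u_s=r\}$ gives a linearly defined RMDP $\M_r$. Its states are those of $U_r$, with their colors, and an absorbing state $\bot$ of odd color. The uncertainty set of a tight action is its tight face, with all mass outside $U_r$ redirected to $\bot$. Every other action leads to $\bot$.

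The subroutine $\ASP(\M_r)$ returns two objects. The first is the set $W_r\subseteq U_r$ of states from which some agent policy wins $\M_r$ with probability one against every environment policy. The second is a positional policy $\sigma_r$ that does so from all of $W_r$. \citet{source} use the polynomial-space procedure of \citet{qual} for this purpose. Our analysis holds for every implementation, and it also supplies one.

\begin{algorithm}[t]
\caption{$\Improve(\M,\sigma)$, after \citet{source}}\label{alg:improve}
\begin{algorithmic}[1]
\STATE compute $u=\val^\sigma$ by Theorem~\ref{thm:rmc}, and compute all $\nu(s,a)$
\STATE $I\gets\{s\mid\max_a\nu(s,a)>u_s\}$
\IF{$I\ne\emptyset$}
\STATE \textbf{return} $\sigma$, switched at each $s\in I$ to an action maximizing $\nu(s,\cdot)$ \hfill(quantitative step)
\ENDIF
\STATE $(W_r,\sigma_r)\gets\ASP(\M_r)$ for each value $r<1$ of $u$
\STATE $W\gets\bigcup_{r<1}W_r$
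\IF{$W\ne\emptyset$}
\STATE \textbf{return} $\sigma$, switched to $\sigma_r$ on each $W_r$ \hfill(qualitative step)
\ENDIF
\STATE \textbf{return} $\sigma$
\end{algorithmic}
\end{algorithm}

\paragraph{Policy Improvement.}
The two steps work for the same reason. After the switch, a move can leave the switched set only with strictly positive drift, and the set contains no odd EC. There is therefore room to raise the certificate on that set.

\begin{lemma}\label{lem:improve}
Let $\sigma'$ arise from $\sigma$ by a quantitative step, with $X=I$, or by a qualitative step, with $X=W$. Then $\val^\sigma+\eps\one_X$ is a $\sigma'$-certificate for some $\eps>0$. Hence $\val^{\sigma'}\ge\val^\sigma$, with strict inequality on $X$.
\end{lemma}

Conversely, suppose that $\sigma$ is suboptimal and $I=\emptyset$. Among the states with the largest gap $\val^{\M}_s-u_s$, take those with the largest $u_s$. We show that they belong to $W$.

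\begin{lemma}\label{lem:stop}
If $I=\emptyset$ and $W=\emptyset$, then $\sigma$ is optimal.
\end{lemma}

\paragraph{Correctness and Complexity.}
The main theorem of \citet{source} follows from the two lemmas.

\begin{theorem}\label{thm:main}
For every linearly defined RMDP $\M$ with a parity objective:
\begin{enumerate}
\item $\PolIt$ makes at most $|\Ac|^{|\St|}$ calls to $\Improve$.
\item Its output is an optimal positional agent policy and the vector $\val^{\M}$.
\item It runs in polynomial space with any polynomial-space implementation of $\ASP$, and such an implementation exists.
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Works}

For linearly defined RMDPs with parity objectives, one description of the value of a policy accounts for evaluation, determinacy and policy iteration. The argument needs the set of moves to be finite: in (E1), in the choice of a subsequence for Proposition~\ref{prop:det}, and in the choice of $\eps$ for Lemma~\ref{lem:improve}. An extension to curved uncertainty sets would have to replace these steps as well as the linear programs. We have not improved the exponential bound on the number of iterations.

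\begin{thebibliography}{99}\small

\bibitem[Asadi et~al.(2025)]{qual}
A.~Asadi, K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, and A.~Shafiee.
Qualitative analysis of $\omega$-regular objectives on robust MDPs. arXiv:2505.04539, 2025.

\bibitem[Asadi et~al.(2026)]{source}
A.~Asadi, K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, A.~Montaseri, and A.~Shafiee.
Quantitative analysis of $\omega$-regular robust MDPs. arXiv:2608.25968, 2026.

\bibitem[Baier and Katoen(2008)]{baierkatoen}
C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem[Baier et~al.(2025)]{baiercert}
C.~Baier, C.~Chau, V.~Drobitko, S.~Jantsch, and S.~Kl\"uppelholz.
Certificates and witnesses for multi-objective $\omega$-regular queries in Markov decision processes. arXiv:2508.17859, 2025.

\bibitem[Berthon et~al.(2025)]{berthon}
R.~Berthon, J.-P. Katoen, and Z.~Zhou.
A direct reduction from stochastic parity games to simple stochastic games. arXiv:2506.06223, 2025.

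\bibitem[Chatterjee and Henzinger(2006)]{ch06}
K.~Chatterjee and T.~A. Henzinger.
Strategy improvement and randomized subexponential algorithms for stochastic parity games. In \emph{STACS}, pages 512--523, 2006.

\bibitem[Chatterjee et~al.(2004)]{cjh}
K.~Chatterjee, M.~Jurdzi\'nski, and T.~A. Henzinger.
Quantitative stochastic parity games. In \emph{SODA}, 2004.

\bibitem[Condon(1992)]{condon}
A.~Condon. The complexity of stochastic games. \emph{Information and Computation}, 96(2), 1992.

\bibitem[Davini et~al.(2016)]{dfiz}
A.~Davini, A.~Fathi, R.~Iturriaga, and M.~Zavidovique.
Convergence of the solutions of the discounted equation: the discrete case. arXiv:1607.08295, 2016.

\bibitem[de~Alfaro(1997)]{dealfaro}
L.~de~Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem[de~Alfaro et~al.(2003)]{dahm}
L.~de~Alfaro, T.~A. Henzinger, and R.~Majumdar.
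Discounting the future in systems theory. In \emph{ICALP}, 2003.

\bibitem[Gimbert and Zielonka(2010)]{gz}
H.~Gimbert and W.~Zielonka.
Blackwell-optimal strategies in priority mean-payoff games. arXiv:1006.1402, 2010.

\bibitem[Hahn et~al.(2016)]{hahn}
E.~M. Hahn, S.~Schewe, A.~Turrini, and L.~Zhang.
Synthesising strategy improvement and recursive algorithms for solving 2.5 player parity games. arXiv:1607.01474, 2016.

\bibitem[Hordijk and Kallenberg(1979)]{hk}
A.~Hordijk and L.~C.~M. Kallenberg.
Linear programming and Markov decision chains. \emph{Management Science}, 25(4), 1979.

\bibitem[Iyengar(2005)]{iyengar}
G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.

\bibitem[McIver and Morgan(2002)]{mm}
A.~McIver and C.~Morgan. Games, probability and the quantitative $\mu$-calculus qM$\mu$. In \emph{LPAR}, 2002.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
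A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.

\bibitem[Phalakarn and Hasuo(2026)]{ph}
K.~Phalakarn and I.~Hasuo. Value iteration for stochastic parity games. arXiv:2607.18355, 2026.

\bibitem[Schrijver(1986)]{schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Suilen and P\'erez(2026)]{suilen}
M.~Suilen and G.~A. P\'erez.
On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.

\bibitem[Zielonka(2004)]{zielonka}
W.~Zielonka. Perfect-information stochastic parity games. In \emph{FoSSaCS}, 2004.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Determinacy and Discounting.}
Positional determinacy of finite stochastic parity games is due to \citet{mm}, \citet{cjh} and \citet{zielonka}. The rates in~\eqref{eq:disc} are, up to normalization, those of \citet{gz}. That paper studies discounted payoffs as rational functions of the parameter, and obtains determinacy of the limit game from a transfer theorem from one player to two. \citet{berthon} assume determinacy and derive explicit error bounds for a related stopping gadget. We need only the sign of one average, which is the device used for Proposition~3.1 of \citet{dfiz} in weak KAM theory.

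\paragraph{Strategy Improvement.}
\citet{ch06} handle value classes by translating them into non-stochastic parity games. \citet{hahn} solve the subgame of value-preserving edges directly, and reduce correctness to that of strategy improvement for reachability games. Lemmas~\ref{lem:improve} and~\ref{lem:stop} use neither reduction. Inspecting the states where two vectors differ most is a familiar device for reachability games; see \citet{condon}. In their value iteration, \citet{ph} raise lower bounds on almost-surely winning components of a subgame, an operation related to our perturbation.

\paragraph{Certificates and Linear Programs.}
Lemma~\ref{lem:cert} restates the classical end-component analysis of MDPs~\citep{dealfaro,baierkatoen} in a convenient form. For certificates for $\omega$-regular properties of ordinary MDPs, see \citet{baiercert}. Describing recurrent behavior by stationary flows is standard for average rewards~\citep{hk}. Flow programs over the cones $K_s$ appear in \citet{source}, and \citet{suilen} evaluate policies of discounted RMDPs by linear programming.

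\section{Proofs of Lemmas~\ref{lem:ec} and~\ref{lem:cert} and Theorem~\ref{thm:rmc}}\label{app:rmc}

\begin{proof}[Proof of Lemma~\ref{lem:ec}]
(E1) Let $E$ be the set of moves used infinitely often, so that $\St(E)$ is the set of states visited infinitely often. By the conditional Borel--Cantelli lemma, almost surely each $(s,a,p)\in E$ is followed infinitely often by each state of $\supp(p)$. Thus the edges stay in $\St(E)$. From some time on, the play follows only these edges and keeps visiting all of $\St(E)$, which gives strong connectivity.

(E2) Irreducibility is the strong connectivity of $\St(E)$. Let $\mu_m>0$ be the probability of using $m$ when the chain is in its stationary distribution. The sum is then the expected change of $x$ in one stationary step, which is zero.

(E3) If $s$ maximizes $x$ over $\St(E)$, then nonnegative drift forces every successor of $s$ to do the same. The claim follows by strong connectivity.
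\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $x$ be a $\sigma$-certificate, let $\tau$ be any environment policy, and let $s_0s_1\cdots$ be the play from $s$. All drifts are nonnegative, so for every $n$,
\[
x_s\le\mathbb{E}[x_{s_n}]\le\Prob^{\sigma,\tau}_s[\varphi]+\mathbb{E}[x_{s_n}\one_{\neg\varphi}].
\]
By (E1), almost every play violating $\varphi$ ends in an odd EC of $\sigma$-moves, where $x=0$. The last term therefore tends to $0$ by bounded convergence, and $x\le\val^\sigma$. Exchanging the players and the parities proves the statement about $\tau$-certificates.

It remains to check that $\val^\sigma$ is a $\sigma$-certificate. At $s$ the environment can play any $p\in\Un(s,\sigma(s))$ and then play arbitrarily close to optimally from the next state. Since $\varphi$ ignores finite prefixes, $\val^\sigma_s\le p\cdot\val^\sigma$. On an odd EC of $\sigma$-moves the environment can realize the chain of (E2), because its uncertainty sets are convex. This chain almost surely visits all its states infinitely often, so $\val^\sigma=0$ there.
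\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rmc}]
Let $\val$ be the value vector. We construct a policy $\tau$, first on $Z$ and then elsewhere.

\emph{The set $Z$.} A solution of~\eqref{eq:circ} defines a Markov chain $\tau_t(s)=f_s/h_s$ on $\{s\mid h_s>0\}$, and $h$ is an invariant measure of this chain. As $h_t>0$, the state $t$ is recurrent. Its class $R_t$ has largest color $C(t)$, which is odd. Conversely, if $t$ has the largest color in an odd EC, then a multiple of the stationary flow from (E2) solves~\eqref{eq:circ}. Hence $Z$ meets every odd EC.

Order the feasible states $t$ arbitrarily. For $s\in Z$, let $\tau(s)=\tau_t(s)$ for the first $t$ with $s\in R_t$. A play from $Z$ stays in $Z$, and this index $t$ never increases. On a recurrent class of $\tau$ in $Z$ the index is thus constant. Such a class is a subset of $R_t$ closed under $\tau_t$, so it equals $R_t$. Therefore $\tau$ violates $\varphi$ almost surely from $Z$, and $\val=0$ on $Z$.

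\emph{Duality.} Consider the linear program
\[
\max\ \one\cdot x\qquad\text{s.t.}\qquad x\le\one_{\St\setminus Z},\qquad D_m(x)\ge0\ \text{ for all moves }m .
\]
The vector $\val$ is feasible by Lemma~\ref{lem:cert}. If $x$ is feasible, then so is $\max(x,0)$. This vector vanishes on $Z$, and hence on every odd EC by (E3). It is thus a certificate, so $x\le\val$. The optimum is therefore $\one\cdot\val$.

The dual program minimizes $\one_{\St\setminus Z}\cdot z$ over $z\ge0$ and $\alpha\ge0$, subject to
\[
z+\sum_{m=(s,a,p)}\alpha_m(\one_{\{s\}}-p)=\one .
\]
The sum $(h_s,f_s)=\sum\alpha_m(1,p)$ over the moves at $s$ ranges exactly over $K_s$. So the dual is~\eqref{eq:flow}, which has polynomial size.

\emph{The policy.} Take an optimal solution of~\eqref{eq:flow}. For $s\notin Z$, choose $\tau(s)\in\Un(s)$ with $f_s=h_s\tau(s)$; any point will do if $h_s=0$. Let $w_s$ be the probability of $\varphi$ from $s$ under $\tau$, so that $\val\le w\le\one_{\St\setminus Z}$. We have $h_sw_s\le f_s\cdot w$ for all $s$: equality holds outside $Z$, and $w_s=0$ on $Z$. Multiplying the last constraint of~\eqref{eq:flow} by $w$ gives
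\[
\one\cdot w=z\cdot w+\sum_s(h_sw_s-f_s\cdot w)\le z\cdot\one_{\St\setminus Z}=\one\cdot\val .
\]
Hence $w=\val$. Finally, $w$ is the probability of reaching an even recurrent class in an explicit Markov chain of polynomial bit-size, so it is found by solving a linear system.
\end{proof}

\section{Proofs of Proposition~\ref{prop:det} and Corollary~\ref{cor:np}}\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Write $\lambda_s=\eps^{\,d+1-C(s)}$. The map
\[
x\longmapsto\Big(\frac{\max_a\min_{p\in\Un(s,a)}p\cdot x+\lambda_sg_s}{1+\lambda_s}\Big)_{s\in\St}
\]
is a contraction of $[0,1]^{\St}$ in the maximum norm. Its fixed point $x^\eps$ solves~\eqref{eq:disc}. Choose a maximizing action for each $s$ and a minimizing vertex for each $(s,a)$. There are only finitely many such choices, and $[0,1]^{\St}$ is compact. So along some sequence $\eps\to0$ the choices are fixed policies $\sigma^*$ and $\tau^*$, and $x^\eps$ converges to a vector $w$. Along this sequence, for a move $m$ at $s$, equation~\eqref{eq:disc} gives
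\begin{align}
D_m(x^\eps)&\ge\lambda_s(x^\eps_s-g_s)&&\text{if $m$ is a $\sigma^*$-move},\label{eq:sub}\\
D_m(x^\eps)&\le\lambda_s(x^\eps_s-g_s)&&\text{if $m$ is a $\tau^*$-move}.\label{eq:super}
\end{align}

We claim that $w$ is a $\sigma^*$-certificate. Since $\lambda_s\to0$, inequality~\eqref{eq:sub} gives $D_m(w)\ge0$. Let $E$ be an odd EC of $\sigma^*$-moves, with largest color $c$. Sum~\eqref{eq:sub} with the weights of (E2) and divide by $\eps^{\,d+1-c}$. As $g_s=0$ for states of color $c$, we obtain
\[
0\;\ge\sum_{m=(s,a,p)\in E}\mu_m\,\eps^{\,c-C(s)}(x^\eps_s-g_s)
\;\xrightarrow[\eps\to0]{}\;
\sum_{\substack{m=(s,a,p)\in E\\C(s)=c}}\mu_mw_s .
\]
So $w$ vanishes at some state of $\St(E)$, and by (E3) on all of $\St(E)$. This proves the claim.

Inequality~\eqref{eq:super} is~\eqref{eq:sub} with $\one-x^\eps$ and $\one-g$ in place of $x^\eps$ and $g$, and $\one-g$ vanishes on even colors. The same argument thus shows that $\one-w$ is a $\tau^*$-certificate. By Lemma~\ref{lem:cert},
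\[
\Prob^{\sigma,\tau^*}_s[\varphi]\le w_s\le\Prob^{\sigma^*,\tau}_s[\varphi]
\]
for all policies $\sigma,\tau$ and all states $s$. The proposition follows, with $\val^{\M}=w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
For membership in $\mathit{NP}$, guess $\sigma^*$ and evaluate it by Theorem~\ref{thm:rmc}.

For $\mathit{coNP}$, guess $\tau^*$. The preimage of a vertex of $\Un(s,a)$ is a nonempty face of the defining polyhedron, so it contains a point of polynomial bit-size. Hence $\tau^*$ is a table of polynomial size. That a guessed table $\tau$ satisfies $\tau(s,a)\in\Un(s,a)$ is checked by linear programming. Against $\tau$, the agent in effect selects the next distribution from the convex hull of $\{\tau(s,a)\mid a\in\Ac\}$. These hulls form a linearly defined RMC, whose value for the coloring $C+1$ is $1-\sup_\sigma\Prob^{\sigma,\tau}_s[\varphi]$. So Theorem~\ref{thm:rmc} evaluates $\tau$ too. Enumerating these tables, and keeping one with the least sum of values $\sup_\sigma\Prob^{\sigma,\tau}_s[\varphi]$, finds an optimal one in polynomial space.

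For hardness, read a turn-based stochastic game as an RMDP. At a vertex of the maximizer, the actions select the successors. At a random vertex, the uncertainty set is a singleton. At a vertex of the minimizer, it is the set of all distributions on the successors.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:improve} and~\ref{lem:stop} and Theorem~\ref{thm:main}}\label{app:pi}

Throughout, $u=\val^\sigma$, which is a $\sigma$-certificate by Lemma~\ref{lem:cert}.

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
We first check that, for both kinds of step, $u<1$ on $X$ and:
\begin{enumerate}
\item[(a)] every $\sigma'$-move $m=(s,a,p)$ with $s\in X$ has $D_m(u)\ge0$, with equality only if $\supp(p)\subseteq X$;
\item[(b)] no odd EC $E$ of $\sigma'$-moves has $\St(E)\subseteq X$.
\end{enumerate}

\emph{Quantitative step.} Each $\sigma'$-move at a state of $I$ has $u_s<p\cdot u\le1$. This gives $u<1$ on $I$ and (a). It also gives (b), since by (E2) the drifts on an EC cannot all be positive.

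\emph{Qualitative step.} Here $u<1$ on $W$ by definition. The value vector of $\sigma_r$ in $\M_r$ equals $1$ exactly on $W_r$, and it has nonnegative drift by Lemma~\ref{lem:cert}. So for $s\in W_r$, every distribution available in $\M_r$ at $(s,\sigma_r(s))$ is supported in $W_r$. Hence $\sigma_r(s)$ is tight and its whole tight face is supported in $W_r$, which gives (a). Next let $E$ be an EC of $\sigma'$-moves with $\St(E)\subseteq W$. By (a) and (E3), $u$ is constant on $\St(E)$, so $\St(E)\subseteq W_r$ for a single $r$. The distributions of $E$ are supported in $U_r$, so they lie in the tight faces and are available in $\M_r$. If $E$ were odd, the chain of (E2) would defeat $\sigma_r$. This gives (b).

\emph{The perturbation.} Let $x=u+\eps\one_X$. Choose $\eps>0$ so that $x\le\one$ and $\eps$ is at most each of the finitely many positive drifts $D_m(u)$. Let $m=(s,a,p)$ be a $\sigma'$-move. If $s\notin X$, then $m$ is a $\sigma$-move and $D_m(x)\ge D_m(u)\ge0$. If $s\in X$, then by (a),
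\[
D_m(x)=D_m(u)-\eps\,p\cdot\one_{\St\setminus X}\ge0 .
\]
Thus both $u$ and $x$ have nonnegative drift along all $\sigma'$-moves.

Now let $E$ be an odd EC of $\sigma'$-moves. By (E3), both $u$ and $x$ are constant on $\St(E)$, and hence so is $\one_X$. By (b), $\St(E)$ is disjoint from $X$. Then $E$ consists of $\sigma$-moves, and $x=u=0$ on $\St(E)$. So $x$ is a $\sigma'$-certificate, and $\val^{\sigma'}\ge x$ by Lemma~\ref{lem:cert}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $w=\val^{\M}$, which is a $\sigma^*$-certificate by Proposition~\ref{prop:det} and Lemma~\ref{lem:cert}. Suppose that $\delta=\max_s(w_s-u_s)>0$. Let $r$ be the largest value of $u$ on the states with $w_s-u_s=\delta$, and put
\[
Y=\{s\mid w_s-u_s=\delta,\ u_s=r\}.
\]
Then $Y\ne\emptyset$ and $r\le1-\delta<1$.

Take $s\in Y$ and any $p\in\Un(s,\sigma^*(s))$ minimizing $p\cdot u$. Since $I=\emptyset$, we have $p\cdot u\le r$. Therefore
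\[
r+\delta\;=\;w_s\;\le\;p\cdot w\;\le\;p\cdot u+\delta\;\le\;r+\delta ,
\]
and equality holds throughout. The last equality shows that $\sigma^*(s)$ is tight, so $p$ is an arbitrary point of its tight face. The middle equality shows that $w-u=\delta$ on $\supp(p)$, and so $u\le r$ there. Together with $p\cdot u=r$, this gives $\supp(p)\subseteq Y$.

Hence, if the agent follows $\sigma^*$ in $\M_r$ from a state of $Y$, the play stays in $Y$ and every choice of the environment is also legal in $\M$. By (E1), the play almost surely ends in an EC of $\sigma^*$-moves of $\M$ inside $Y$. This EC is even, because the certificate $w$ is positive on $Y$. Thus $Y\subseteq W_r$, contradicting $W=\emptyset$. We conclude that $u\ge\val^{\M}$, so $\sigma$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:improve}, each quantitative or qualitative step strictly increases $\one\cdot\val^\sigma$. The calls to $\Improve$ therefore receive pairwise distinct positional policies, of which there are $|\Ac|^{|\St|}$. The last call returns its input, so it performs neither step. By Lemma~\ref{lem:stop}, that policy is optimal and its value vector is $\val^{\M}$.

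Only the current policy is kept between calls. Within a call, $u$, $\nu$ and the RMDPs $\M_r$ are computed from $\M$ and $\sigma$ in polynomial time, by Theorem~\ref{thm:rmc} and linear programming. So $\PolIt$ uses polynomial space whenever $\ASP$ does.

To obtain such a subroutine, run through the positional agent policies of $\M_r$ one at a time, evaluate each by Theorem~\ref{thm:rmc}, and keep one with the largest sum of values. By Proposition~\ref{prop:det}, this policy is optimal at all states. It can thus serve as $\sigma_r$, and $W_r$ is the set of states where its value is $1$.
\end{proof}

\end{document}
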